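# Partially Functional Linear Quantile Regression with Independent Error Scores: Logarithmic Minimax Rates Even for Laplace Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a scalar covariate, Laplace measurement errors are much easier to correct than normal errors. We ask how much of this advantage survives when the covariate is a curve. We study a partially functional linear quantile model whose measurement error has independent scores in a known basis. We assume fully observed curves, a fixed number of replicates, a sub-Gaussian design, a Hölder conditional density, and polynomial decay of the variances and slope coefficients. For a scale of score distributions running from the Laplace to the normal, we determine the minimax rates of the parametric and functional coefficients up to constants. The rates fall into five regimes, all logarithmic. Thus independent Laplace scores behave like a supersmooth error, although an elliptical Laplace process with the same covariance and score marginals allows a polynomial rate. A corrected loss attains the optimal rates in three regimes. In the other two, where the error is rougher than the covariate, we attain them by shrinking the tail of the slope before the correction and extrapolating afterward.

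*Key words and phrases:* Corrected loss, deconvolution, extrapolation, functional measurement error, Laplace distribution, minimax rate, quantile regression.

## 1. Introduction

Activity curves recorded by wearable devices are noisy proxies for a person's usual behavior, and their errors are correlated in time. Zhang et al. (2023) related such curves to quantiles of the body mass index through a partially functional linear model. They corrected the quantile loss for a Gaussian error process and obtained a logarithmic rate for the slope function. They left Laplace errors open, noting that linear combinations of Laplace variables need not be Laplace.

There is good reason to want that extension. In deconvolution, ordinary smooth errors such as the Laplace give polynomial rates, whereas supersmooth errors such as the normal give logarithmic rates (Carroll and Hall (1988); Fan (1991)). The same division holds for estimating a quantile (Hall and Lahiri (2008); Dattner, Reiß and Trabs (2016)). In finite-dimensional quantile regression, Wang, Stefanski and Zhu (2012) applied the corrected score idea of Nakamura (1990) to both types of error. Their Laplace correction needs only a second derivative of a smoothed loss. Wu, Ma and Yin (2015) treated censored responses, and Li, Ma and Wang (2026) reported a root-$n$ estimator for normal errors under conditions of their own.

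For function-valued errors, Chakraborty and Panaretos (2017) and Jadhav and Ma (2018) studied mean regression and generalized linear models. Chen et al. (2024) and Qin et al. (2026) proposed corrections for quantile regression, and the former included Laplace errors in simulations. Kato (2012) gave the minimax rates without measurement error. We know of no earlier work on how the shape of a functional error distribution affects the best attainable rate.

In this paper, we ask whether the division into ordinary smooth and supersmooth errors survives when the error is a curve. When the error has independent scores, it does not. Suppose the scores are Laplace with variances $\nu_j^2\asymp j^{-\alpha_u}$, and the slope coefficients satisfy $|b_j|\asymp j^{-\mu}$. Then the error in the linear predictor has characteristic function

$$
\prod_{j\ge1}(1+t^2b_j^2\nu_j^2/2)^{-1},\tag{1.1}
$$

whose negative logarithm is of order $|t|^{1/(\mu+\alpha_u/2)}$ for large $|t|$. Infinite products of this kind are classical (Schoenberg (1951); Hirschman and Widder (1955)). Here they suggest that the ill-posedness is set by the smoothness of the unknown slope.

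The product (1.1) alone does not settle the problem, because we observe the whole contaminated curve and the latent curve is itself smooth. Indeed, it predicts too slow a rate when the error is rougher than the covariate. Under the assumptions of Sections 2 and 4, we prove matching upper and lower bounds for all polynomial decay exponents and for score distributions ranging from the Laplace to the normal. We also prove a local result, for a specific design and regression error. If the scores have densities of uniformly bounded variation and the slope has infinitely many nonzero coefficients, then even a randomized treatment effect cannot be estimated locally uniformly at any polynomial rate.

Section 2 describes the model, and Section 3 constructs the estimator. Section 4 states the results, and Section 5 discusses their scope. The study is theoretical, and all proofs are in the Supplementary Material at the end.

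## 2. Background and Notation

Fix $\tau\in(0,1)$. Let $X$ be a centered random element of $L_2[0,1]$, and let $\mathbf Z\in\mathbb R^p$ be error-free, with $Z_1=1$. The model is

$$
Y=\mathbf Z^T\theta_0+\langle\beta_0,X\rangle+\varepsilon,\qquad P(\varepsilon\le0\mid X,\mathbf Z)=\tau .\tag{2.1}
$$

We observe $n$ independent copies of $(Y,\mathbf Z,W^1,\ldots,W^R)$, where

$$
W^1=X+U^1,\quad\ldots,\quad W^R=X+U^R.\tag{2.2}
$$

The errors are independent copies of a centered process $U$, and are independent of $(Y,X,\mathbf Z)$. Write $\varphi(v)=E\exp(\mathrm i\langle v,U\rangle)$. Unless stated otherwise, $R\ge1$ is fixed.

Let $\{\phi_j\}$ be a known orthonormal basis, and write $v_j=\langle v,\phi_j\rangle$ for any curve $v$. The coefficients of $\beta_0$ are denoted by $b_{0j}$. The variances of $X_j$ and $U_j$ will be of order $j^{-\alpha_x}$ and $j^{-\alpha_u}$, where $\alpha_x,\alpha_u>1$. For $\mu>1/2$ and $B>0$, the parameter set is the compact set

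$$
\mathcal S=\{(\theta,b):\|\theta\|\le B,\ |b_j|\le Bj^{-\mu}\text{ for all }j\}.
$$

Define

$$
|(\theta,b)|_*^2=\|\theta\|^2+\sum_jj^{-\alpha_x}b_j^2,\qquad
\gamma_x=\mu+\frac{\alpha_x}2,\qquad \gamma_u=\mu+\frac{\alpha_u}2 .
$$

Both $\gamma_x$ and $\gamma_u$ exceed one.

The shape of the error scores is indexed by $r\in[0,2]$ through

$$
\psi_r(u)=\frac{(1+u^2)^{r/2}-1}{r}\quad(r>0),\qquad \psi_0(u)=\frac12\log(1+u^2).
$$

Roughly, their characteristic functions decay like $\exp(-\psi_r)$. Laplace scores have $r=0$, and normal scores have $r=2$. Table 1 defines a function $\Lambda(T)$, which will be the logarithmic cost of using frequencies up to $T$, and a sequence $T_n$ with $\Lambda(T_n)\asymp\log n$.

**Table 1.** The five regimes. Here $\gamma_*=(2\gamma_x-r\gamma_u)/\{2-r+r(\alpha_x-\alpha_u)\}$.

| Regime | Condition | $\Lambda(T)$ | $T_n$ |
|---|---|---|---|
| I | $r\gamma_u>1$ | $T^r$ | $(\log n)^{1/r}$ |
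| II | $r\gamma_u=1$ | $T^r\log T$ | $(\log n/\log\log n)^{1/r}$ |
| III | $r\gamma_u<1,\ \alpha_u\ge\alpha_x$ | $T^{1/\gamma_u}$ | $(\log n)^{\gamma_u}$ |
| IV | $0<r\gamma_u<1,\ \alpha_u<\alpha_x$ | $T^{1/\gamma_*}$ | $(\log n)^{\gamma_*}$ |
| V | $r=0,\ \alpha_u<\alpha_x$ | $T^{1/\gamma_x}\log T$ | $(\log n/\log\log n)^{\gamma_x}$ |

In every regime, $\lim_n\Lambda(cT_n)/\log n$ exists. The limit tends to zero as $c\to0$, and to infinity as $c\to\infty$.

## 3. The Proposed Method

Let $\chi$ be an even, infinitely differentiable function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. We smooth the check loss as

$$
\rho_T(e)=\Big(\tau-\frac12\Big)e+\frac1\pi\int_0^T\chi(t/T)\,\frac{1-\cos te}{t^2}\,dt .
$$

Up to a constant, this is convolution smoothing (Fernandes, Guerre and Horta (2021)) with a kernel of infinite order. Put

$$
e(\theta,b)=Y-\mathbf Z^T\theta-\langle b,X\rangle,\qquad L_T(\theta,b)=E\rho_T\{e(\theta,b)\}.
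$$

The observable residual $\tilde e_i=Y_i-\mathbf Z_i^T\theta-\langle b,W_i^1\rangle$ satisfies $E\exp(\mathrm it\tilde e_i)=\varphi(-tb)E\exp\{\mathrm ite(\theta,b)\}$. This leads to the corrected loss

$$
\hat L(\theta,b)=\frac1n\sum_{i=1}^n\left[\Big(\tau-\frac12\Big)\tilde e_i+\frac1\pi\int_{1/n}^T\frac{\chi(t/T)}{t^2}\left\{1-\mathrm{Re}\,\frac{\exp(\mathrm it\tilde e_i)}{\hat\varphi(-tb)}\right\}dt\right],\tag{3.1}
$$

where $\hat\varphi=\varphi$ when the error law is known. This extends the construction of Wang, Stefanski and Zhu (2012), and does not need the error family to be closed under linear combinations. In Regimes I–III, we set $\tilde L=\hat L$.

Regimes IV and V need another step. For Laplace scores and $T\asymp T_n$, the divisor in (3.1) can be smaller than every negative power of $n$. The cause is the group of coordinates in which the error is large but the covariate is small. Because the covariate is small there, the population loss is nearly a polynomial in those slope coefficients. We therefore evaluate (3.1) at shrunken coefficients, where the correction is stable, and extrapolate back. Related ideas are the Fourier-domain extrapolation of Meister (2007) and SIMEX (Cook and Stefanski (1994)), which extrapolates in the error variance.

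In these two regimes, let

$$
\eta=\frac{2-r}{2\gamma_x-r\gamma_u},\qquad m=\lceil T^\eta\rceil,\qquad N=\lceil2\log_2T\rceil .
$$

For $a=1,\ldots,N$, let $m_a=2^{a-1}m$ and $I_a=\{j:m_a<j\le2m_a\}$, and define

$$
k_a=\big\lceil \mathrm e^4M^2B^2\,2^aT^2m_a^{1-2\gamma_x}+(\log T)^2\big\rceil,\qquad
d_a=\begin{cases}4^{-a/r},&r>0,\\ 1/T,&r=0.\end{cases}\tag{3.2}
$$

Here $M$ is the constant in assumption (A2) below. The nodes and the Lagrange weights for extrapolating to one are

$$
\lambda_{al}=\frac{d_al}{k_a},\qquad w_{al}=\prod_{l'\ne l}\frac{1-\lambda_{al'}}{\lambda_{al}-\lambda_{al'}},\qquad l=0,\ldots,k_a-1 .
$$

For $\mathbf l=(l_1,\ldots,l_N)$, obtain $b^{\mathbf l}$ from $b$ by multiplying the coefficients in each $I_a$ by $\lambda_{al_a}$, leaving the others unchanged. With $w_{\mathbf l}=\prod_aw_{al_a}$, set

$$
\tilde L(\theta,b)=\sum_{\mathbf l}w_{\mathbf l}\,\hat L(\theta,b^{\mathbf l}).\tag{3.3}
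$$

In all regimes, $(\hat\theta,\hat\beta)$ is a measurable minimizer of the continuous function $\tilde L$ over $\mathcal S$.

### 3.1. Implementation

If the error law is unknown but symmetric and $R\ge2$, we follow Delaigle, Hall and Meister (2008) in using differences of replicates:

$$
\hat\varphi(v)=\Big[\max\Big\{\frac1n\sum_{i=1}^n\cos\langle v,W_i^1-W_i^2\rangle,\ n^{-1/8}\Big\}\Big]^{1/2}.\tag{3.4}
$$

When $T\asymp T_n$, the sum (3.3) has $\exp[O\{(\log\log n)^2\}]=n^{o(1)}$ terms. The objective need not be convex, and the theory concerns its global minimizer.

## 4. Theoretical Properties

Fix $s>0$ and $M>0$. The Hölder norm of order $s$ is $\sum_{i\le\ell}\|f^{(i)}\|_\infty$ plus the $(s-\ell)$-Hölder constant of $f^{(\ell)}$ on $\mathbb R$, where $\ell=\lceil s\rceil-1$. For a random variable, $\|\cdot\|_q$ is the $L_q$ norm. Let $\mathcal P$ be the class of laws of $(Y,X,\mathbf Z)$ satisfying (2.1) and the following conditions.

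(A1) $(\theta_0,\beta_0)\in\mathcal S$.

(A2) For every $(\vartheta,v)$ and every $q\ge2$, the variable $D=\mathbf Z^T\vartheta+\langle v,X\rangle$ satisfies
$$
\|D\|_2\ge M^{-1}|(\vartheta,v)|_*,\qquad \|D\|_q\le Mq^{1/2}|(\vartheta,v)|_* .
$$

(A3) $E\varepsilon^2\le M$. Almost surely, the conditional density of $\varepsilon$ given $(X,\mathbf Z)$ has Hölder norm of order $s$ at most $M$, and is at least $1/M$ at zero.

Condition (A2) is a sub-Gaussian link condition in the spirit of Cardot and Johannes (2010). It allows the scores of $X$ to be dependent and correlated with $\mathbf Z$. It also makes $|\cdot|_*$ equivalent to the prediction norm. For the measurement error, we use the following conditions, with a constant $C_0$.

(E1) $U=\sum_j\nu_j\zeta_j\phi_j$, where the $\zeta_j$ are independent with mean zero and variance one, and $C_0^{-1}\le\nu_jj^{\alpha_u/2}\le C_0$.

(E2) $|E\exp(\mathrm iu\zeta_j)|\ge\exp\{-C_0\psi_r(u)\}$ for all $u$ and $j$.

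(E3) Each $\zeta_j$ has a density $g_j$ of total variation at most $C_0$. If $r>0$, then also $\int|g_j^{(l)}|\le(C_0l^{1/r})^l$ for all $l\ge1$.

Laplace scores satisfy (E2) and (E3) with $r=0$, as do standardized gamma scores with a fixed shape of at least one. For $0<r\le2$, the normal variance mixture with characteristic function $\exp(-\psi_r)$ satisfies both. To check (E3) for it, apply $\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2$ to its derivatives, where $\hat f$ is the Fourier transform. The case $r=1$ is normal inverse Gaussian.

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $T$. We write

$$
\omega=\frac{2\mu-1}{2\mu-1+\alpha_x}.
$$

**Theorem 1.** *Assume (E1) and (E2). Suppose either that the error law is known, or that it is symmetric, $R\ge2$, and (3.4) is used. There is a constant $c_0>0$, not depending on $s$, such that the estimator with $T=c_0T_n$ satisfies, for all large $n$,*

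$$
\sup_{\mathcal P}E|(\hat\theta-\theta_0,\hat\beta-\beta_0)|_*^2\le CT_n^{-2(s+1)},\qquad
\sup_{\mathcal P}E\|\hat\beta-\beta_0\|^2\le CT_n^{-2(s+1)\omega}.
$$

*The bounds are uniform over the error laws satisfying these conditions.*

**Theorem 2.** *Assume (E1) and (E3), and let $M\ge M_0$, where $M_0$ depends only on $\tau$ and $s$. For each $l\le p$ and all large $n$,*

$$
\inf_{\bar\theta_l}\sup_{\mathcal P}E(\bar\theta_l-\theta_{0l})^2\ge cT_n^{-2(s+1)},\qquad
\inf_{\bar\beta}\sup_{\mathcal P}E\|\bar\beta-\beta_0\|^2\ge cT_n^{-2(s+1)\omega}.
$$

*The infima are over all estimators, including those that know the laws of $U$ and $(X,\mathbf Z)$.*

**Remark 1.** Under (E1)–(E3), the two theorems give the minimax rates. For Laplace scores, the root mean squared error of a parametric coefficient has minimax order

$$
(\log n)^{-(s+1)(\mu+\alpha_u/2)}\quad\text{if }\alpha_u\ge\alpha_x,\qquad
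\Big(\frac{\log\log n}{\log n}\Big)^{(s+1)(\mu+\alpha_x/2)}\quad\text{if }\alpha_u<\alpha_x .
$$

The degree of ordinary smoothness does not enter. In Regime III, even supersmooth scores of order $r<1/\gamma_u$ give the same rate as Laplace scores. The dividing line thus moves from $r=0$ to $r=1/\gamma_u$, and depends on the smoothness of the slope. In Regimes IV and V, the rate is faster than the characteristic function of $\langle\beta_0,U\rangle$ suggests, because $\gamma_*>\gamma_u$ and $\gamma_x>\gamma_u$, respectively.

**Remark 2.** For normal scores and $s=1$, the minimax integrated squared error is of order $(\log n)^{-2\omega}$. Remark 1 of Zhang et al. (2023) gives $(\log n)^{-\delta\omega}$ with $\delta<1/2$. The settings differ, because they estimate the basis, sample the curves discretely, and assume only fourth moments. In Regimes I–III, our proof uses (A2) only for $q\le3$.

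The next result shows that the obstruction is present at individual slopes. Call a law $P_0$ a *reference model* if it satisfies (2.1) and has the following form:

- $X=\sum_jj^{-\alpha_x/2}\xi_j\phi_j$, with each $\xi_j$ uniform on $[-\sqrt3,\sqrt3]$;
- $Z_2,\ldots,Z_p$ are random signs;
- $\varepsilon$ has the Student $t_3$ density, shifted so that its $\tau$th quantile is zero;
- all of these variables are independent.

This covariate is an infinite-series version of the one in the simulations of Zhang et al. (2023).

**Theorem 3.** *Assume (E1), (E3) with $r=0$, and $M\ge M_0$. Let $P_0$ be a reference model with $(\theta_0,\beta_0)\in\mathcal S$ and $\|\theta_0\|<B$, and fix $l\le p$. Consider either of the following cases.*

*(i) Infinitely many $b_{0j}$ are nonzero, $R=R_n=n^{o(1)}$, and $\delta_n=n^{-a}$ for an arbitrary $a>0$.*

*(ii) $\inf_jj^\mu|b_{0j}|>0$, $R$ is fixed, and $\delta_n=c(\log n)^{-(s+1)\max(\gamma_x,\gamma_u)}$ for a sufficiently small $c>0$.*

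*Then, for large $n$, there is a law $P_n\in\mathcal P$ with the same covariate distribution and coefficients as $P_0$, except that $\theta_{0l}$ is increased by $\delta_n$. The total variation distance between the observed samples of size $n$ under $P_n$ and $P_0$ tends to zero.*

**Remark 3.** For $l\ge2$, the variable $Z_l$ is a randomized treatment. By (i), no estimator of its effect has a polynomial rate locally uniformly at $P_0$, even with a slowly growing number of replicates. This covers normal scores. Hence a root-$n$ limit such as Theorem 2 of Zhang et al. (2023), which is pointwise and rests on their additional assumption (A10), cannot be locally uniform over $\mathcal P$ at these models.

Independence of the scores matters. To see this, consider the process version of the multivariate Laplace law of Kotz, Kozubowski and Podgórski (2001).

**Proposition 1.** *Let $U=\mathcal E^{1/2}\Gamma$, where $\Gamma$ is a centered Gaussian element of $L_2[0,1]$ and $\mathcal E$ is an independent standard exponential variable. Suppose its law is known, or that $R\ge2$ and (3.4) is used. For a sufficiently small $c_0$ and $T=c_0n^{1/32}$, the minimizer of (3.1) over $\mathcal S$ satisfies*

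$$
\sup_{\mathcal P}E|(\hat\theta-\theta_0,\hat\beta-\beta_0)|_*^2=O(n^{-1/16}).
$$

We have not optimized this exponent. If $\Gamma$ has independent scores with variances $\nu_j^2$, then this error has exactly the covariance and score marginals of the independent Laplace model. Yet one error allows a polynomial rate, and the other does not.

## 5. Discussion

For a functional error with independent scores, each active coordinate of the slope adds a factor to the deconvolution problem, and infinitely many mild factors make a severe one. Laplace scores improve the power of $\log n$ relative to normal scores, but the rate stays logarithmic. By Proposition 1, checking that the individual scores look Laplace does not reveal whether a polynomial rate is available.

Our results have several limits. The curves are fully observed, and the basis is known. The covariance of $X$ must be comparable to an operator that is diagonal in this basis. The tuning adapts to $s$, but uses the other class parameters. The upper bounds in Regimes IV and V use sub-Gaussian tails, and we do not know the rates there under finitely many moments. Finally, the extrapolation weights are large, and we make no claim about finite-sample performance.

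## Supplementary Material

Throughout, $T$ exceeds a sufficiently large constant. The function

$$
K(x)=\frac1{2\pi}\int\chi(t)\exp(\mathrm itx)\,dt
$$

is an even Schwartz function with $K(0)>0$ and integral one. All its moments of positive order vanish.

### S1. Two lemmas for a general error

This section uses only $EU=0$ and $E\|U\|^2\le C$ about the error law, together with symmetry when (3.4) is used.

**Lemma 1.** *Let $(\hat\theta,\hat\beta)$ minimize a random function $\tilde L$ over $\mathcal S$, and let $\Delta=\sup_{\mathcal S}|\tilde L-L_T|$. Under (A1)–(A3),*

$$
|(\hat\theta-\theta_0,\hat\beta-\beta_0)|_*^2\le C\{T^{-2(s+1)}+\Delta\}.
$$

*Proof.* Put $K_T(x)=TK(Tx)$. Since $\rho_T''=K_T$ and $\rho_T'(0)=\tau-1/2$, we have $\rho_T'(e)=\tau-\int_e^\infty K_T$.

Let $F$ be the conditional distribution function of $\varepsilon$. Fix $(\theta,b)\in\mathcal S$, and let $D=\mathbf Z^T(\theta-\theta_0)+\langle b-\beta_0,X\rangle$. Then

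$$
L_T(\theta,b)-L_T(\theta_0,\beta_0)=E\int_0^D\{(F*K_T)(u)-\tau\}\,du .
$$

Taylor's theorem, (A3), and the vanishing moments of $K$ give $\|F*K_T-F\|_\infty\le CT^{-(s+1)}$.

By (A3), the conditional density is at least $1/(2M)$ on a fixed neighborhood of zero. Hence $\int_0^D(F-\tau)\ge cD^2/(1+|D|)$. By (A2) and the boundedness of $\mathcal S$, we have $E|D|^3\le C\|D\|_2^3\le CED^2$. The Cauchy–Schwarz inequality then gives, when $ED^2>0$,

$$
E\frac{D^2}{1+|D|}\ge\frac{(ED^2)^2}{E\{D^2(1+|D|)\}}\ge cED^2 .
$$

Thus

$$
L_T(\theta,b)-L_T(\theta_0,\beta_0)\ge c\|D\|_2^2-CT^{-(s+1)}\|D\|_2 .
$$

At the minimizer of $\tilde L$, the left side is at most $2\Delta$. Solving the quadratic inequality and using (A2) completes the proof. ∎

**Lemma 2.** *Let $T\le n$, and let $\mathcal S'$ be the set of $(\theta,b)\in\mathcal S$ such that $|\varphi(-tb)|\ge n^{-1/16}$ for all $0\le t\le T$. For either choice of $\hat\varphi$, and uniformly over $\mathcal P$,*

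$$
E\sup_{\mathcal S'}|\hat L-L_T|\le Cn^{-5/16}\log n .
$$

*Proof.* We use the contraction inequality (Ledoux and Talagrand (1991, Theorem 4.12)). It states that, for random signs $\sigma_i$, a bounded set $\mathcal X\subset\mathbb R^n$, and a 1-Lipschitz function $h$ with $h(0)=0$,

$$
E\sup_{x\in\mathcal X}\Big|\sum_i\sigma_ih(x_i)\Big|\le2E\sup_{x\in\mathcal X}\Big|\sum_i\sigma_ix_i\Big| .
$$

Apply it to $\cos-1$ and $\sin$ after symmetrization. For independent copies $\Xi_i$ of a random element $\Xi$ of a Hilbert space, this gives

$$
E\sup_{\|v\|\le A}\Big|\frac1n\sum_i\mathrm e^{\mathrm i\langle v,\Xi_i\rangle}-E\mathrm e^{\mathrm i\langle v,\Xi\rangle}\Big|\le8A\Big(\frac{E\|\Xi\|^2}n\Big)^{1/2}.\tag{S.1}
$$

Take $\Xi=(Y,\mathbf Z,W^1)$, whose second moment is uniformly bounded. At frequency $t$, the supremum over $\mathcal S$ of the error in $n^{-1}\sum_i\exp(\mathrm it\tilde e_i)$ then has expectation at most $Ctn^{-1/2}$.

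If (3.4) is used, then $\varphi$ is real. By continuity, it is positive at the points $-tb$ under consideration. Both $\hat\varphi$ and $\varphi$ are at least $n^{-1/16}$ at these points, so

$$
|\hat\varphi^{-1}-\varphi^{-1}|\le n^{3/16}|\hat\varphi^2-\varphi^2| .
$$

Since $\varphi^2\ge n^{-1/8}$, the truncation in (3.4) cannot increase $|\hat\varphi^2-\varphi^2|$. We can therefore apply (S.1) with $\Xi=W^1-W^2$. For either choice of $\hat\varphi$, we obtain

$$
E\sup_{\mathcal S'}\left|\frac{n^{-1}\sum_i\exp(\mathrm it\tilde e_i)}{\hat\varphi(-tb)}-E\exp\{\mathrm ite(\theta,b)\}\right|\le Ctn^{-5/16}.
$$

Integrating against $t^{-2}$ over $[1/n,T]$ gives $Cn^{-5/16}\log n$. The linear term of (3.1) contributes $Cn^{-1/2}$. The omitted interval $[0,1/n]$ contributes at most $Cn^{-1}\sup_{\mathcal S}Ee(\theta,b)^2\le C/n$. ∎

### S2. Proofs of Theorem 1 and Proposition 1

**Lemma 3.** *Assume (E1) and (E2). In Regimes I–III, interpret (3.3) as a single term with weight one and $b^{\mathbf l}=b$. Uniformly over $\mathcal P$, $(\theta,b)\in\mathcal S$, $\mathbf l$, and $0\le t\le T$:*

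*(a) $|\varphi(-tb^{\mathbf l})|\ge\exp\{-C\Lambda(T)\}$;*

*(b) $\sum_{\mathbf l}|w_{\mathbf l}|\le\exp\{C\Lambda(T)\}$;*

*(c) $\big|\sum_{\mathbf l}w_{\mathbf l}L_T(\theta,b^{\mathbf l})-L_T(\theta,b)\big|\le C\exp\{-(\log T)^2\}$.*

*The constants do not depend on $s$.*

*Proof.* The function $\psi_r$ increases with $|u|$ and is concave in $u^2$. It satisfies $\psi_r(u)\le u^2/2$ and $\psi_r(Au)\le A^2\psi_r(u)$ for $A\ge1$. For $r>0$, it also satisfies $\psi_r(u)\le|u|^r/r$. Let $\lambda(j)\in[0,1]$ be the multiplier applied to $b_j$. By (E1) and (E2),

$$
-\log|\varphi(-tb^{\mathbf l})|\le C\sum_j\psi_r\{\lambda(j)Tj^{-\gamma_u}\}.\tag{S.2}
$$

*Regimes I–III.* Only (a) needs proof. Put $x=T^{1/\gamma_u}$, so that $x\le\Lambda(T)$. The terms of (S.2) with $j>x$ sum to at most $CT^2x^{1-2\gamma_u}=Cx$. If $r>0$, the remaining terms sum to at most $CT^r\sum_{j\le x}j^{-r\gamma_u}\le C\Lambda(T)$. If $r=0$, they sum to at most $C\sum_{j\le x}\{1+\log(x/j)\}\le Cx$.

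*Regimes IV and V, part (a).* The definition of $\eta$ gives

$$
T^2m^{1-2\gamma_x}\asymp T^rm^{1-r\gamma_u}\asymp
\begin{cases}\Lambda(T)&\text{in Regime IV},\\ \Lambda(T)/\log T&\text{in Regime V}.\end{cases}\tag{S.3}
$$

The terms of (S.2) with $j\le m$ contribute at most $CT^rm^{1-r\gamma_u}$ in Regime IV, and at most $Cm\log T$ in Regime V. Both bounds are $O\{\Lambda(T)\}$.

In Regime IV, block $I_a$ contributes at most $Cm_ad_a^rT^rm^{-r\gamma_u}\le C2^{-a}\Lambda(T)$. In Regime V, $d_aT=1$, so all the blocks together contribute at most $C\sum_jj^{-2\gamma_u}$.

The remaining indices satisfy $j>2^Nm\ge T^2$. They contribute at most $CT^2(T^2)^{1-2\gamma_u}\le C$.

*Part (b).* Since the nodes are equally spaced in $[0,1]$,

$$
\sum_l|w_{al}|\le\Big(\frac{k_a}{d_a}\Big)^{k_a-1}\sum_{l=0}^{k_a-1}\frac1{l!\,(k_a-1-l)!}\le\Big(\frac{2\mathrm e}{d_a}\Big)^{k_a}.
$$

By (3.2),

$$
k_a\le C2^{-2(\gamma_x-1)a}T^2m^{1-2\gamma_x}+2(\log T)^2 .
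$$

The factor $\log(2\mathrm e/d_a)$ is at most $Ca$ in Regime IV, and at most $C\log T$ in Regime V. Because $\gamma_x>1$, (S.3) yields

$$
\sum_ak_a\log(2\mathrm e/d_a)\le C\{\Lambda(T)+(\log T)^4\}\le C\Lambda(T).
$$

*Part (c).* Since $k_a\ge2$, we have $\sum_{\mathbf l}w_{\mathbf l}=1$ and $\sum_{\mathbf l}w_{\mathbf l}b^{\mathbf l}=b$. Only the cosine term of $L_T$ therefore contributes to the error.

Let $S_a=\sum_{j\in I_a}b_jX_j$. The Lagrange remainder formula gives

$$
\sum_lw_{al}\exp(-\mathrm it\lambda_{al}S_a)=\exp(-\mathrm itS_a)+Q_a,\qquad |Q_a|\le\frac{|tS_a|^{k_a}}{k_a!}.
$$

For this complex function, the formula is applied to the real part after multiplication by a suitable constant of modulus one. By (A2), $\|S_a\|_q^2\le M^2B^2q\,m_a^{1-2\gamma_x}$. Taking $q=2^ak_a$ and using $k!\ge(k/\mathrm e)^k$, we obtain

$$
\|Q_a\|_{2^a}\le\left(\frac{\mathrm e^2t^2M^2B^22^am_a^{1-2\gamma_x}}{k_a}\right)^{k_a/2}\le\Big(\frac tT\Big)^{k_a}\mathrm e^{-k_a}\le y,
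$$

where $y=(t/T)^2\exp\{-(\log T)^2\}$.

Expand the product over $a$, and apply Hölder's inequality with exponents $2^a$, whose reciprocals sum to less than one. This gives

$$
E\Big|\sum_{\mathbf l}w_{\mathbf l}\mathrm e^{\mathrm ite(\theta,b^{\mathbf l})}-\mathrm e^{\mathrm ite(\theta,b)}\Big|\le(1+y)^N-1\le CNy .
$$

Integrating against $t^{-2}$ over $[0,T]$ proves (c), because $N/T$ is bounded. ∎

*Proof of Theorem 1.* Choose $c_0$ so that the quantities $C\Lambda(c_0T_n)$ in Lemma 3 are at most $(\log n)/16$ for large $n$. Every $(\theta,b^{\mathbf l})$ then belongs to $\mathcal S'$, and $\sum_{\mathbf l}|w_{\mathbf l}|\le n^{1/16}$. Lemmas 2 and 3 give

$$
E\Delta\le Cn^{-1/4}\log n+C\exp\{-(\log T)^2\}\le CT^{-2(s+1)} .
$$

Lemma 1 proves the first bound. For any $J\ge1$,

$$
\|\hat\beta-\beta_0\|^2\le J^{\alpha_x}|(0,\hat\beta-\beta_0)|_*^2+CJ^{1-2\mu}.
$$

Taking $J\asymp T^{2(s+1)/(2\mu-1+\alpha_x)}$ proves the second. ∎

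*Proof of Proposition 1.* The error is symmetric, and $\varphi(v)=\{1+E\langle v,\Gamma\rangle^2/2\}^{-1}$. Hence $\varphi(-tb)\ge(1+CT^2)^{-1}\ge n^{-1/16}$ for small $c_0$ and large $n$. Thus $\mathcal S'=\mathcal S$, and Lemmas 1 and 2 apply. ∎

### S3. Two lemmas for the lower bounds

We use designs in which $Z_2,\ldots,Z_p$ are random signs and $X_j=j^{-\alpha_x/2}\xi_j$. Here $\xi_j$ is a sum of $\kappa_j$ uniform variables on $[-(3/\kappa_j)^{1/2},(3/\kappa_j)^{1/2}]$, and all the underlying variables are independent. Unless specified otherwise, $\kappa_j=1$. We also allow one finite block of the $\xi_j$ to be multiplied by an orthogonal matrix.

Each underlying variable has a moment generating function bounded by that of a normal variable with the same variance. All these designs therefore satisfy (A2) with an absolute constant.

Write $\mathbf W_j=(W_j^1,\ldots,W_j^R)$ and $\operatorname{sinc}x=\sin(x)/x$.

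**Lemma 4.** *Assume (E1) and (E3). Let $j$ lie outside the rotated block, and put $k=\kappa_j$. If $r=0$, require $k=1$ and read $k^{1/r}$ as one. For $u\ne0$,*

$$
E\big|E(\mathrm e^{-\mathrm iuX_j}\mid\mathbf W_j)\big|\le\left\{\Big|\operatorname{sinc}\big(uj^{-\alpha_x/2}\sqrt{3/k}\big)\Big|+\frac{2RC_0k^{1/r}}{|u|\nu_j}\right\}^k.\tag{S.4}
$$

*Proof.* Let $d=j^{-\alpha_x/2}\sqrt{3/k}$, and let $Q$ be the joint density of the $R$ errors in coordinate $j$. Define an operator on $L_1(\mathbb R^R)$ by

$$
(\mathcal Af)(w)=\frac1{2d}\int_{-d}^d\mathrm e^{-\mathrm iux}f(w-x\mathbf 1)\,dx .
$$

The left side of (S.4) equals $\|\mathcal A^kQ\|_1$.

Define $h$ to be zero outside $[-d,d]$, and set

$$
h(x)=\frac1{2d}\int_{-d}^x\mathrm e^{-\mathrm iuz}dz\quad(-d\le x<0),\qquad
h(x)=-\frac1{2d}\int_x^d\mathrm e^{-\mathrm iuz}dz\quad(0\le x\le d).
$$

Then $|h|\le1/(d|u|)$, so $\|h\|_1\le2/|u|$. The function $h$ has a jump of $-\operatorname{sinc}(ud)$ at zero. Integration by parts therefore gives

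$$
\mathcal A=\operatorname{sinc}(ud)\,I+\mathcal H\partial ,
$$

where $\partial$ is the derivative along $\mathbf 1$, and $(\mathcal Hf)(w)=\int h(x)f(w-x\mathbf 1)\,dx$. These operators commute, and $\mathcal H$ has norm at most $2/|u|$.

The Leibniz rule and (E3) give $\|\partial^lQ\|_1\le(RC_0k^{1/r}/\nu_j)^l$ for $l\le k$. When $r=0$, $\partial Q$ is a finite measure, and its norm is total variation. The binomial theorem now proves (S.4). ∎

The next lemma adapts the high-frequency perturbation used in deconvolution lower bounds (Fan (1991)). Its amplitude depends on the covariates in a way that keeps the conditional quantile exactly linear.

**Lemma 5.** *Assume (E1). Take one of the designs above and $(\theta_0,b)\in\mathcal S$. Let $\mathcal J$ be a finite set of indices outside the rotated block. Suppose that $V=\mathbf Z^T\vartheta+\langle v,X\rangle$ satisfies $|V|\le\sqrt3$, and that $v_j=0$ for $j\in\mathcal J$. Put*

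$$
\delta=T^{-(s+1)},\qquad \Pi=\sup_{|t-T|\le1}\ \prod_{j\in\mathcal J}E\big|E(\mathrm e^{-\mathrm itb_jX_j}\mid\mathbf W_j)\big| .
$$

*For large $T$, there are models $P_0$ and $P_1$ with this design and with coefficients $(\theta_0,b)$ and $(\theta_0+\delta\vartheta,b+\delta v)$, respectively. Both satisfy (A3) with a constant depending only on $\tau$ and $s$. Under $P_0$, the regression error is independent of the covariates and has the shifted $t_3$ law. The total variation distance between the laws of one observation is at most $C\Pi^{1/2}$, where $C$ does not depend on $R$.*

*Proof.* Let $f_0$ and $F_0$ be the shifted $t_3$ density and distribution function. Define

$$
G(e)=\cos(Te)K(e)/K(0),\qquad D=\delta V,\qquad A=\frac{\tau-F_0(D)}{G(D)} .
$$

Since $T\delta\to0$, we have $G(D)\ge1/2$ and $|A|\le C\delta$ for large $T$.

Put $S=\mathbf Z^T\theta_0+\langle b,X\rangle$. Given the covariates, let $Y-S$ have density $f_0$ under $P_0$, and density $f_0+AG'$ under $P_1$.

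We first check that $P_1$ is a valid model. Because $K$ is a Schwartz function and $f_0$ has polynomial tails, $|AG'|\le CT^{-s}f_0\le f_0/2$. Also $\int G'=0$, so $f_0+AG'$ is a positive density. Its distribution function at $D$ is $F_0(D)+AG(D)=\tau$. The conditional quantile of $Y$ under $P_1$ is therefore exactly $S+D$.

We have $\|G^{(i)}\|_\infty\le C_iT^i$ for every $i$. By interpolation, $G'$ has Hölder norm of order $s$ at most $CT^{s+1}$, so the norm of $AG'$ is bounded. The bounds $f_0/2\le f_0+AG'\le3f_0/2$ give the rest of (A3) after translation by $D$.

It remains to bound the distance. Let $\mathcal F$ be generated by $\mathbf Z$, all the observed curves, and $(X_j)_{j\notin\mathcal J}$. These variables have the same law under both models, and $A$ is $\mathcal F$-measurable. The conditional densities of $Y$ given $\mathcal F$ differ by $AH(y)$, where $H(y)=E\{G'(y-S)\mid\mathcal F\}$. The required distance is thus at most $C\delta\,E\int|H|$.

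Independence across the coordinates in $\mathcal J$ gives

$$
E\big|E(\mathrm e^{-\mathrm itS}\mid\mathcal F)\big|=\prod_{j\in\mathcal J}E\big|E(\mathrm e^{-\mathrm itb_jX_j}\mid\mathbf W_j)\big| .
$$

The right side is even in $t$. The Fourier transform of $G'$ is supported on $T-1\le|t|\le T+1$, and has $L_1$ norm at most $CT$. Fourier inversion yields $E\sup_y|H(y)|\le CT\,\Pi$. Moreover,

$$
E\int|y|\,|H(y)|\,dy\le\int|G'(e)|\,(|e|+E|S|)\,de\le CT .
$$

Splitting the integral at $|y|=\Pi^{-1/2}$ gives $E\int|H|\le CT\,\Pi^{1/2}$. Finally, $\delta T\le1$. ∎

We take $M_0$ large enough for (A2) and (A3) to hold in all these constructions.

### S4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We first construct a design, a set $\mathcal J\subset[1,T^{1/\gamma_x}]$, and a slope $b$ supported on $\mathcal J$, such that

$$
\Pi\le\exp\{-c\Lambda(T)\}.\tag{S.5}
$$

In each case, $c_1$ is a sufficiently small positive constant, and we apply Lemma 4 with $u=tb_j$ and $|t-T|\le1$.

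*Case $r>0$.* Let

$$
n_j=\big\lfloor c_1\min\{(Tj^{-\gamma_x})^2,(Tj^{-\gamma_u})^r\}\big\rfloor,\qquad \mathcal J=\{j:n_j\ge1\}.
$$

On $\mathcal J$, take $\kappa_j=n_j$ and $b_j=Bj^{-\mu}$. Since $|\operatorname{sinc}x|\le1/|x|$, the expression in braces in (S.4) is at most $C(c_1^{1/2}+c_1^{1/r})\le1/2$. Hence $\Pi\le2^{-\sum_jn_j}$.

In Regime I, $n_1\ge cT^r$, which proves (S.5). In Regimes II–IV, put

$$
\bar\eta=\frac{2-r}{2\max(\gamma_x,\gamma_u)-r\gamma_u}\le\frac1{\gamma_u}.
$$

For $j\le T^{\bar\eta}$, the second term in the definition of $n_j$ is the smaller one. If $c_2$ is small and $j\le c_2T^{\bar\eta}$, then $c_1(Tj^{-\gamma_u})^r\ge1$, so rounding down loses at most a factor of two. Consequently,

$$
\sum_jn_j\ge cT^r\sum_{j\le c_2T^{\bar\eta}}j^{-r\gamma_u}\ge c\Lambda(T).
$$

The last step uses the harmonic sum in Regime II, $\bar\eta=1/\gamma_u$ in Regime III, and (S.3) in Regime IV.

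*Case $r=0$, Regime III.* Take $\mathcal J=\{j\le c_1T^{1/\gamma_u}\}$, with $b_j=Bj^{-\mu}$ on $\mathcal J$. The right side of (S.4) is at most $C(j^{\gamma_x}+j^{\gamma_u})/T\le1/2$. This proves (S.5).

*Regime V.* Put $x=c_1T^{1/\gamma_x}$ and $\mathcal J=\{j:x/2<j\le x\}$, and take

$$
b_j=\frac{\pi j^{\alpha_x/2}}{\sqrt3\,T},\qquad j\in\mathcal J .
$$

Then $|b_j|\le Bj^{-\mu}$. The first term in (S.4) is $|\operatorname{sinc}(\pi t/T)|\le2/T$. The second is at most $Cj^{-(\alpha_x-\alpha_u)/2}$. Each factor of $\Pi$ is therefore at most $T^{-c}$ for large $T$. There are of order $T^{1/\gamma_x}$ factors, which proves (S.5).

Now take $T=C_1T_n$, with $C_1$ so large that $\Pi\le n^{-4}$. By Lemma 5, the two samples of size $n$ are within total variation distance $C/n$. We use Le Cam's two-point bound: if this distance is at most $1/2$ and the parameters are a distance $d$ apart, then every estimator has squared risk at least $d^2/16$ at one of the two models.

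For the parametric coefficient, take $\theta_0=0$ and $V=Z_l$. Both models belong to $\mathcal P$ for large $n$, and their $l$th coefficients differ by $\delta=T^{-(s+1)}$. This proves the first bound.

For the slope, let $J=\lfloor c_3\delta^{-2/(2\gamma_x-1)}\rfloor$, with $c_3$ small. Since $J/T^{1/\gamma_x}\to\infty$, the block $(J,2J]$ is disjoint from $\mathcal J$. Multiply its independent uniform scores by an orthogonal matrix whose first column is $J^{-1/2}\mathbf 1$. After this rotation,

$$
V=J^{-1/2}\sum_{J<j\le2J}\xi_j
$$

is uniform on $[-\sqrt3,\sqrt3]$. Also, $V=\langle v,X\rangle$, where $v_j=J^{-1/2}j^{\alpha_x/2}$ on the block and $v_j=0$ elsewhere. The alternative belongs to $\mathcal S$, because $\delta v_jj^\mu\le\delta J^{-1/2}(2J)^{\gamma_x}\le B$ on the block. Finally,

$$
\|\delta v\|^2\ge\delta^2J^{\alpha_x}\ge c\,\delta^{2\omega},
$$

which proves the second bound. In both arguments, the two models share the laws of $U$ and $(X,\mathbf Z)$. ∎

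*Proof of Theorem 3.* Apply Lemma 5 to the reference model, with $V=Z_l$ and $T=\delta_n^{-1/(s+1)}$. The alternative belongs to $\mathcal P$ for large $n$. It suffices to find $\mathcal J$ with $\Pi\le n^{-4}$.

In case (i), fix a set $\mathcal J$ of more than $4(s+1)/a$ indices with $b_{0j}\ne0$. Lemma 4 with $k=1$ gives $\Pi\le C_{\mathcal J}(R_n/T)^{|\mathcal J|}$. This is at most $n^{-4}$ for large $n$, because $T=n^{a/(s+1)}$ and $R_n=n^{o(1)}$.

In case (ii), put $\gamma=\max(\gamma_x,\gamma_u)$ and $\mathcal J=\{j\le c_1T^{1/\gamma}\}$. By Lemma 4, each factor of $\Pi$ is at most $Cj^\gamma/T\le1/2$ when $c_1$ is small. If the constant in $\delta_n$ is small enough, then $|\mathcal J|\ge4\log_2n$, and again $\Pi\le n^{-4}$. ∎
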